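\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\gen}{\epsilon_{\mathrm{gen}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{On the Optimal Generalization Rates of\\ Transferable Adversarial Examples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A black-box adversary computes perturbations on a substitute network and applies them to an unknown target. Wang and Farnia bounded the amount by which $n$ training samples can overstate the transferability of such an attack. Their bound grows with the norm-based capacity of both networks, and with $\tau^{-2}$, where $\tau$ measures the concavity of the attack objective. We show that the capacity of the target can be removed. For every class of Lipschitz targets, of any width and depth, the generalization error is $O(n^{-1/4})$, with a constant that depends on the targets only through their Lipschitz constant. The exponent $1/4$ is optimal, already for ReLU targets with one hidden layer. For targets of bounded capacity, we prove a two-sided bound of order $n^{-1/2}$, up to logarithms, with $\tau^{-1}$ in place of $\tau^{-2}$. A lower bound matches it jointly in $n$, $\tau$ and the capacity of the substitute, and shows that a scale factor absent from the earlier statement is necessary. Both upper bounds follow from a covering argument for attacks defined by a fixed-point equation.
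\end{abstract}

\section{Introduction}
Small perturbations of the input can change the prediction of a deep neural network (DNN), and a perturbation computed for one network often fools another \cite{szegedy}. Black-box attacks exploit this. The adversary fits a \emph{substitute} network, attacks it, and submits the perturbed inputs to a \emph{target} that it has never seen.

The adversarial example game \cite{bose} scores such an attack by the loss of the target that withstands it best. Since the adversary selects the substitute from data, the training score may be too optimistic. Wang and Farnia \cite{WF} formulated this generalization problem for attacks that maximize the substitute's loss minus a penalty $\frac{\lambda}{2}\|\delta\|^2$. Their main theorem states that, with probability $1-\omega$, the training score exceeds the population score by at most
\begin{equation}\label{eq:WF}
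O\biggl(c\sqrt{\frac{\log(1/\omega)}{n}}+\frac{\bigl(B+\frac{L_\w}{\lambda}\bigr)\bigl(R_\cV+\frac{1}{\tau^2}L_\w R_\w\bigr)\log n\,\log D}{n}\biggr).
\end{equation}
Here $c$ bounds the loss, $B$ the norm of the data matrix, and $D$ the widths. The terms $L_\w$ and $R_\w$ are the Lipschitz bound and the capacity of the substitute, $R_\cV$ is the capacity of the target class, and the attack objective is $\tau\lambda$-strongly concave.

The term $R_\cV$ is a serious restriction, because a black-box adversary neither knows nor controls the size of the target. A target with $K$ orthogonal layers of width $D$ and $1$-Lipschitz activations is $1$-Lipschitz, yet its capacity is $K^{3/2}D$. For inputs of unit norm, \eqref{eq:WF} then says nothing until $n$ exceeds $K^3D^2$. We ask whether the size of the target matters at all, and how the error depends on $\tau$.

Both questions require a bound on the covering numbers of the set of attacks. The usual layer-by-layer construction \cite{BFT} approximates each weight matrix on inputs that have already been fixed. An optimal attack solves a fixed-point equation, so the input to each layer depends on all the weights, including those of that layer. We resolve this circularity with a perceptron argument in which the test inputs change whenever the approximation does. Our contributions are the following.
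\begin{itemize}
\item A bound of order $n^{-1/4}$ for all Lipschitz target classes, with no dependence on their capacity, width or depth (Theorem~\ref{thm:free}). It involves one additional norm of the substitute's first layer.
\item A two-sided bound of order $\tau^{-1}n^{-1/2}$, up to logarithms, for targets of bounded capacity (Theorem~\ref{thm:fast}).
\item Lower bounds showing that the exponent $1/4$, the additional norm, and the factor $\tau^{-1}$ are all unavoidable (Theorems~\ref{thm:lowfree} and~\ref{thm:lowfast}). The last of these also shows that \eqref{eq:WF} needs a correction.
\end{itemize}

\section{Related Work}
The adversarial example game is due to Bose et al.\ \cite{bose}, and its equilibria are studied further in \cite{meunier}. The closest work to ours is \cite{WF}, from which we take the model and the definition of the generalization error. We know of no later improvement of \eqref{eq:WF}. Other analyses of transferability bound different quantities, using the discrepancy between classifiers \cite{zhao} or the number of substitutes in an ensemble \cite{yao}.

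Strongly concave penalized attacks were used for adversarial training in \cite{sinha}. Farnia, Zhang and Tse \cite{FZT} gave PAC-Bayes bounds for them with a polynomial dependence on the width. Xiao et al.\ \cite{xiao} extend the covering approach of \cite{BFT} to the worst-case loss of a single network. Without an adversary, Shamir \cite{shamir} recently obtained a width-independent rate of $n^{-1/4}$, up to logarithms, under operator and Frobenius norm constraints. All these network bounds depend on the capacity of the network whose loss is evaluated, which in our problem is the target. Operator norms alone do not control that capacity for ReLU networks \cite{VSS}, a fact that underlies our first lower bound.

Generalization bounds for networks defined by fixed points appear in \cite{pabbaraju,fung}. They grow polynomially with the width or the number of parameters. In stochastic minimax optimization, Zhang et al.\ \cite{zhanghu} discretize only the outer player, as we do in Theorem~\ref{thm:free}. They assume a concave inner maximization problem, and their bounds grow with the dimension of the outer variable.

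Our proofs build on three earlier ideas. Covers derived from online mistake bounds are due to Zhang \cite{tzhang}. Maurey's sampling argument and the allocation of accuracy among layers are used as in \cite{BFT}. The theorem of Marcus, Spielman and Srivastava \cite{MSS} controls sums of random rank-one matrices without a logarithmic loss.

\section{Preliminaries: Norms and Covering Numbers}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The sum of the Euclidean norms of the rows of $W$ is $\|W\|_\row$. This is the $(2,1)$-norm used in \cite{BFT} and constrained in the proof of \cite[Theorem~1]{WF}. It satisfies
\begin{equation}\label{eq:norms}
\|W\|_F^2\le\|W\|\,\|W\|_\row,\qquad \|WA\|_\row\le\|W\|_\row\|A\|.
\end{equation}
For an array of vectors $u=(u_t)_{t\le n}$, put $\|u\|_n^2=\frac1n\sum_t\|u_t\|^2$. Matrices and functions act on arrays term by term. An \emph{$\epsilon$-cover} of a set of arrays is a finite set that contains a point within $\|\cdot\|_n$-distance $\epsilon$ of each of them. The letter $C$ denotes absolute constants, $e_j$ denotes a standard basis vector, and $\sign 0=1$.

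\section{A Max-Min Measure of Transferability}
Let $(x_t,y_t)_{t\le n}$, $n\ge2$, be independent copies of $(X,Y)\in\R^d\times\mathcal Y$, where $\E\|X\|^2\le\rho^2$. If the data matrix has Frobenius norm at most $B$, which is how we read $B$ in \eqref{eq:WF} following \cite{BFT}, one may take $\rho=B/\sqrt n$. Let $\ell$ be a loss function and $\cF$ a class of targets.

\begin{mydef}[\cite{WF}]
The generalization error of an attack $\delta:\R^d\times\mathcal Y\to\R^d$ is
\[
\gen(\delta)=\inf_{f\in\cF}\frac1n\sum_{t=1}^n\ell\bigl(f(x_t+\delta(x_t,y_t)),y_t\bigr)-\inf_{f\in\cF}\E\,\ell\bigl(f(X+\delta(X,Y)),Y\bigr).
\]
\end{mydef}

An upper bound on $\gen(\delta)$ certifies that every target in $\cF$ suffers a population loss nearly as large as the training score of the attack.

\begin{mydef}[\cite{WF}]
The $\lambda$-optimal attack $\delta^*_\w(x,y)$ of a substitute $h_\w$ is the maximizer over $\delta\in\R^d$ of
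\[
J_{\w,x,y}(\delta)=\ell\bigl(h_\w(x+\delta),y\bigr)-\frac\lambda2\|\delta\|^2 .
\]
\end{mydef}

The substitute may depend on the sample in any way, so we seek bounds that hold for all $\w$ in a set $\cW$ simultaneously.

\section{Generalization Error Bounds with and without Target Capacity}
We first list the assumptions and state the covering bound. The two generalization bounds follow. All proofs are in the Appendix.

\begin{assumption}\label{as:loss}
$|\ell|\le c$, and for every $y$ both $\ell(\cdot,y)$ and its gradient are $1$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:sub}
The substitutes are $h_\w(x)=W_L\phi_L(\cdots W_1\phi_1(W_0x))$, $\w\in\cW$, where $L\ge0$ and the matrices have fixed dimensions at most $D$. Each $\phi_i$ acts coordinatewise, $\phi_i(0)=0$, and $\phi_i,\phi_i'$ are $\gamma_i$-Lipschitz. For constants $a_i>0$ and $r_i\ge1$, every $\w\in\cW$ satisfies $\|W_i\|\le a_i$ and $\|W_i\|_\row\le r_ia_i$.
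\end{assumption}

With $\gamma_0=1$ and $P_i=\prod_{j=0}^i\gamma_ja_j$, define
\[
L_\cW=P_L,\qquad S_\cW=\sum_{i=0}^LP_i,\qquad r_\cW=\Bigl(\sum_{i=0}^Lr_i^{2/3}\Bigr)^{3/2},\qquad R_\cW=S_\cW r_\cW .
\]
Thus $L_\cW$ and $R_\cW$ are the terms $L_\w$ and $R_\w$ of \eqref{eq:WF}, evaluated at fixed layerwise norm bounds as in the proof given in \cite{WF}.

\begin{assumption}\label{as:conc}
For some $\tau\in(0,1]$, every $J_{\w,x,y}$ with $\w\in\cW$ is $\tau\lambda$-strongly concave.
\end{assumption}

The gradient of $\ell(h_\w(\cdot),y)$ is $L_\cW S_\cW$-Lipschitz \cite[Lemma~1]{WF}. Hence Assumption~\ref{as:conc} is weaker than the condition used in \cite{WF},
\begin{equation}\label{eq:cond}
L_\cW S_\cW\le(1-\tau)\lambda .
\end{equation}

Our bounds are expressed through
\[
\alpha=\frac{L_\cW}{\lambda},\qquad Q(\rho)=\frac{\alpha\,r_\cW}{\tau}\bigl(1+S_\cW(\rho+\alpha)\bigr),\qquad H=\log\bigl(2D(L+1)\bigr).
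\]
Every $\lambda$-optimal perturbation has norm at most $\alpha$, and under \eqref{eq:cond} we have $Q(\rho)\le(\rho+2\alpha)r_\cW/\tau$. Finally, let $\bar r$ be any number such that $\|W_0^\top\|_\row\le\bar ra_0$ on $\cW$. By \eqref{eq:norms} and the Cauchy--Schwarz inequality, $\bar r=\sqrt{dr_0}$ is always admissible.

\begin{prop}\label{prop:cover}
Let Assumptions~\ref{as:loss}--\ref{as:conc} hold. Fix any points $(x_t,y_t)_{t\le n}$, put $\hat\rho=\|x\|_n$, and identify an attack with its array of values on these points. Let $\epsilon>0$.
\begin{enumerate}
\item[(a)] There is a set $\mathcal P$ of arrays of vectors of norm at most $1$, with $\log|\mathcal P|\le CH\,Q(\hat\rho)^2/\epsilon^2$, such that for every $\w\in\cW$ some $p\in\mathcal P$ satisfies
\[
\Bigl\|\delta^*_\w-\frac{\alpha}{a_0}W_0^\top p\Bigr\|_n\le\epsilon .
\]
\item[(b)] The set $\{\delta^*_\w:\w\in\cW\}$ has an $\epsilon$-cover of log-cardinality at most $CH\,(Q(\hat\rho)+\alpha\bar r)^2/\epsilon^2$.
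\end{enumerate}
\end{prop}

Our first theorem assumes nothing about the architecture of the targets.

\begin{theorem}\label{thm:free}
Let Assumptions~\ref{as:loss}--\ref{as:conc} hold, and let $\cF$ be any nonempty class of $\Lambda$-Lipschitz maps. For every $\omega\in(0,1)$, with probability at least $1-\omega$, all $\w\in\cW$ satisfy
\[
\gen(\delta^*_\w)\le c\sqrt{\frac{2\log(1/\omega)}{n}}+C\sqrt{c\,\Lambda\bigl(Q(\rho)+\alpha\bar r\bigr)}\,\Bigl(\frac Hn\Bigr)^{1/4}.
\]
\end{theorem}

Regularizing the substitute is therefore enough to make the training score a valid certificate against arbitrarily large $\Lambda$-Lipschitz targets. This holds even when the targets can fit random labels, so that their own losses do not converge uniformly. When the targets have bounded capacity, the rate improves and $\bar r$ is not needed.

\begin{assumption}\label{as:target}
The targets are $f_{\mathbf v}(x)=V_K\psi_K(\cdots V_1\psi_1(V_0x))$, $\mathbf v\in\cV$, with fixed dimensions at most $D$. Each $\psi_i$ is $\xi_i$-Lipschitz with $\psi_i(0)=0$, and $\|V_i\|\le s_i$, $\|V_i\|_\row\le b_i$. With $\xi_0=1$, put
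\[
\Lambda=\prod_{i=0}^K\xi_is_i,\qquad R_\cV=\Lambda\Bigl(\sum_{i=0}^K(b_i/s_i)^{2/3}\Bigr)^{3/2}.
\]
\end{assumption}

\begin{theorem}\label{thm:fast}
Let Assumptions~\ref{as:loss}--\ref{as:target} hold. For every $\omega\in(0,1)$, with probability at least $1-\omega$, all $\w\in\cW$ satisfy
\[
|\gen(\delta^*_\w)|\le C\biggl(c\sqrt{\frac{\log(2/\omega)}{n}}+\frac{(\rho+\alpha)R_\cV+\Lambda Q(\rho)}{\sqrt n}\,\sqrt H\,\log n\biggr).
\]
\end{theorem}

To compare this with \eqref{eq:WF}, assume \eqref{eq:cond} and $\rho S_\cW\ge1$, and write $B=\rho\sqrt n$. Then $\alpha\le\rho$, and the second term is at most a constant times
\begin{equation}\label{eq:compare}
\frac Bn\Bigl(R_\cV+\frac\Lambda\lambda\cdot\frac{L_\cW R_\cW}{\tau}\Bigr)\sqrt H\,\log n .
\end{equation}
So $\tau^{-2}$ becomes $\tau^{-1}$ and $\log D$ becomes $\sqrt H$. The factor $\Lambda/\lambda$ does not occur in \eqref{eq:WF}, although it occurs in the covering radii chosen in its proof. We show in the next section that \eqref{eq:WF} fails without it.

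\section{Lower Bounds}
The examples in this section have $\|X\|=1$ and satisfy the stronger condition \eqref{eq:cond}. Their substitutes are linear, that is, $L=0$.

\subsection{Transferability and Generalization for Wide Targets}
\begin{theorem}\label{thm:lowfree}
Let $n\ge16$ and $1\le\bar r\le\sqrt n/4$. There is an instance of Assumptions~\ref{as:loss}--\ref{as:conc} with binary labels, $c=3/2$, $a_0=r_0=1$, $\lambda=2$, $\tau=1/2$ and $\|W_0^\top\|_\row\le\bar r$, in which
\[
\E\sup_{\w\in\cW}\gen(\delta^*_\w)\ge\frac{\sqrt{\bar r}}{23\,n^{1/4}} .
\]
Its targets are ReLU networks with one hidden layer and $\|V_1\|\|V_0\|\le\sqrt3$.
\end{theorem}

Here $Q(1)+\alpha\bar r=(5+\bar r)/2$, and the substitute has $D\le n$. So Theorem~\ref{thm:free} is tight in $n$ and $\bar r$ up to a factor $(\log n)^{1/4}$. The case $\bar r=1$ shows that $R_\cV$ cannot be replaced by $\Lambda$ in Theorem~\ref{thm:fast}. The case $\bar r=\sqrt n/4$ shows that $\bar r$ cannot be dropped from Theorem~\ref{thm:free}. The same construction rules out a two-sided version of Theorem~\ref{thm:free}, as noted after its proof.

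\subsection{Transferability and Generalization under Weak Concavity}
\begin{theorem}\label{thm:lowfast}
Let $r\ge1$ be an integer, $\tau\in(0,1/2]$ and $a\in(0,1]$. There are a loss, a distribution and a class of substitutes satisfying Assumptions~\ref{as:loss}--\ref{as:conc} with $c=1$, $a_0=a$, $r_0=r$, $\lambda=a^2/(1-\tau)$ and $D=r+r\lceil\tau^{-2}\rceil$, and a single linear target with $\Lambda=8$ and $R_\cV\le8r$, such that for all $n$
\[
\E\sup_{\w\in\cW}\gen(\delta^*_\w)\ge\frac1C\min\Bigl\{1,\frac{r}{\tau\sqrt n}\Bigr\}.
\]
\end{theorem}

For $a=1$ we have $Q(1)\le3r/\tau$. Hence Theorem~\ref{thm:fast} is tight jointly in $n$, $\tau$ and $r$, up to logarithms.

Now take $r=1$, $\tau=n^{-1/2}$ and $a=n^{-3/4}$. Then $B=\sqrt n$, $D=n+1$, $L_\w/\lambda\le n^{3/4}$ and $L_\w R_\w/\tau^2\le2$. The last inequality holds whether the $(2,1)$-norm is taken over rows or over columns. With $\omega=1/n$, the bound \eqref{eq:WF} would give $\E\sup_\w\gen(\delta^*_\w)=O(n^{-1/4}\log^2n)$, whereas Theorem~\ref{thm:lowfast} bounds this expectation below by a constant. So \eqref{eq:WF} does not hold at all scales of $\lambda$, and \eqref{eq:compare} supplies the missing factor.

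\section{Conclusion}
A norm-bounded substitute cannot greatly overstate the transferability of its attack, however large the Lipschitz targets are. The worst-case error is of order $n^{-1/4}$ without a capacity bound on the targets and of order $\tau^{-1}n^{-1/2}$ with one, up to logarithms. We have not determined the optimal dependence on the depth of the substitute, nor the optimal power of $\tau$ in Theorem~\ref{thm:free}. Our argument also uses smooth activations in the substitute and a strongly concave attack objective. Attacks that maximize a nonconcave loss over a norm ball remain to be understood.

\appendix
\section{Proofs}
\subsection{Proof of Proposition \ref{prop:cover}}
We begin with two published results.

\begin{lemma}[{\cite[Theorem 3.3]{BFT}}]\label{lem:BFT}
For networks as in Assumption~\ref{as:target} and a fixed array $u$, the set $\{f_{\mathbf v}(u):\mathbf v\in\cV\}$ has an $\epsilon$-cover of log-cardinality at most $C\|u\|_n^2R_\cV^2\log(2D)/\epsilon^2$.
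\end{lemma}

\begin{lemma}[{\cite[Theorem 1.4]{MSS}}]\label{lem:MSS}
Let $v_1,\dots,v_k$ be independent, finitely supported random vectors with $\sum_l\E v_lv_l^\top\preceq I$ and $\E\|v_l\|^2\le\theta$ for each $l$. Then $\|\sum_lv_lv_l^\top\|\le(1+\sqrt\theta)^2$ with positive probability.
\end{lemma}

In \cite{MSS} the second moments sum exactly to $I$. The version above follows by appending short deterministic vectors that make up the difference.

The next lemma produces a cover in which each point is judged by quadratic forms that may depend on that point. Its proof is the perceptron argument, used for counting as in \cite{tzhang}.

\begin{lemma}\label{lem:perc}
Let $\mathcal K=\prod_k\mathcal K_k$ be a finite product of closed convex sets containing $0$, in Euclidean spaces of total dimension $N$. Let $A_k,M_k,\zeta_k>0$. Suppose that to each $u\in\mathcal K$ and each $k$ is attached, in an arbitrary way, a positive semidefinite quadratic form $q_{k,u}$ on the $k$th space with trace at most $M_k$. Then there is a set $\mathcal C\subseteq\mathcal K$ with
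\[
\log|\mathcal C|\le\log(2N+1)\sum_k\frac{A_kM_k}{\zeta_k}
\]
that has the following property. For every $\theta\in\mathcal K$ with $\|\theta_k\|^2\le A_k$ for all $k$, some $u\in\mathcal C$ satisfies $q_{k,u}(\theta_k-u_k)\le\zeta_k$ for all $k$.
\end{lemma}

\begin{proof}
Fix an ordered orthonormal eigenbasis of each $q_{k,u}$. Given $\theta$, start from $u=0$. Suppose that $q_{k,u}(\theta_k-u_k)>\zeta_k$ for some $k$. By the trace bound, some signed member $e$ of the eigenbasis satisfies $\langle\theta_k-u_k,e\rangle>g$, where $g=\sqrt{\zeta_k/M_k}$. Replace $u_k$ by the projection $u_k'$ of $u_k+ge$ onto $\mathcal K_k$. Since $\theta_k\in\mathcal K_k$,
\[
\|\theta_k-u_k'\|^2\le\|\theta_k-u_k-ge\|^2<\|\theta_k-u_k\|^2-g^2 .
\]
Repeat with the forms attached to the new point. Block $k$ is updated at most $A_kM_k/\zeta_k$ times, so the process stops at a point with the required property. That point is determined by the list of blocks, eigenvector indices and signs that were used. Each entry of the list has at most $2N$ possible values. Padding the lists with a blank symbol gives the count.
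\end{proof}

To apply Lemma~\ref{lem:perc} we need forms whose traces do not grow with the width. The following lemma provides them, in part (i) for the forward pass and in part (ii) for the backward pass.

\begin{lemma}\label{lem:side}
Let $0<\eta\le1\le r$. Consider all matrices $W$ with a given number of rows, at most $D$, such that $\|W\|\le1$ and $\|W\|_\row\le r$.
\begin{enumerate}
\item[(i)] There is a family of at most $(D+1)^{r^2/\eta^2}$ diagonal matrices $T$ with $\|T\|_F^2\le r$ such that, for each $W$, some member $T$ and some matrix $U$ satisfy
\[
\|U\|_F^2\le2r,\qquad\|TU\|\le1,\qquad\|W-TU\|\le\eta .
\]
\item[(ii)] There is a family of at most $(2D+3)^{4r^2/\eta^2}$ matrices $\Gamma\succeq0$ with $\tr\Gamma\le44r$ such that, for each $W$, some member satisfies $WW^\top\preceq\Gamma+9\eta^2I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu_j$ be the norm of row $j$ of $W$, so that $\sum_j\nu_j\le r$.

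(i) Put $k_j=\lfloor r\nu_j/\eta^2\rfloor$ and $T_{jj}=\eta\sqrt{k_j/r}$. Then $T_{jj}^2\le\nu_j$ and $\sum_jk_j\le r^2/\eta^2$, which give the bound on $\|T\|_F$ and the count. If $k_j\ge1$, let row $j$ of $U$ be row $j$ of $W$ divided by $T_{jj}$. Its squared norm is at most $2\nu_j$, because $\nu_j\le2T_{jj}^2$. Let the other rows of $U$ be zero. Then $TU$ is obtained from $W$ by setting to zero the rows with $\nu_j<\eta^2/r$. Hence $\|TU\|\le1$ and $\|W-TU\|_F^2\le(\eta^2/r)\sum_j\nu_j\le\eta^2$.

(ii) Write $WW^\top=\sum_lv_lv_l^\top$ with mutually orthogonal $v_l$. Since $\sum_lv_l(j)^2=\nu_j^2$, Minkowski's inequality gives $\sum_l\|v_l\|_1^2\le(\sum_j\nu_j)^2\le r^2$. Let $v_1,\dots,v_k$ be the vectors of norm greater than $\eta$. The others contribute at most $\eta^2I$ to $WW^\top$, and $k\eta^2\le\|W\|_F^2\le r$. For $l\le k$ put $m_l=\lceil\|v_l\|_1^2/\eta^2\rceil$. Then $\sum_{l\le k}m_l\le2r^2/\eta^2$.

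Let $Z_l$ equal $\sign(v_l(j))e_j$ with probability $|v_l(j)|/(\eta\sqrt{m_l})$ for each $j$, and $0$ with the remaining probability. Independently for each $l\le k$, let $\hat v_l$ be $\eta/\sqrt{m_l}$ times the sum of $m_l$ independent copies of $Z_l$. Then $\E\hat v_l=v_l$. The covariance of $\hat v_l$ is at most $G_l=\eta^2\,\E Z_lZ_l^\top$, a diagonal matrix of trace at most $\eta^2$.

Round the entries of $\sum_lG_l$ down to multiples of $\eta^2$, and call the result $G$. Then $\tr G\le r$ and $\sum_lG_l\preceq G+\eta^2I$. So Lemma~\ref{lem:MSS} applies with $\theta=1$ to the vectors $(G+\eta^2I)^{-1/2}(\hat v_l-v_l)$. It gives a realization with
\[
F:=\sum_{l\le k}(\hat v_l-v_l)(\hat v_l-v_l)^\top\preceq4(G+\eta^2I).
\]
Set $\Gamma=2\sum_{l\le k}\hat v_l\hat v_l^\top+8G$. Then
\[
WW^\top\preceq2\sum_{l\le k}\hat v_l\hat v_l^\top+2F+\eta^2I\preceq\Gamma+9\eta^2I .
\]
The range of $F$ has dimension at most $k$. Taking traces over that range gives $\tr F\le4(\tr G+k\eta^2)\le8r$. Hence $\sum_l\|\hat v_l\|^2\le2r+16r$ and $\tr\Gamma\le44r$.

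The vectors $\hat v_l$ are determined by listing the sampled values, with a separator after each group. This list has length at most $3r^2/\eta^2$ and uses at most $2D+3$ symbols, including a blank. The matrix $G$ has at most $(D+1)^{r/\eta^2}$ possible values. The count follows.
\end{proof}

We now prove part (a) of the proposition.

\paragraph{Step 1: Normalization.}
Replace $W_i$ by $W_i/a_i$, the activation $\phi_i(z)$ by $\phi_i(P_{i-1}z)/(\gamma_iP_{i-1})$, and $\ell(z,y)$ by $\ell(P_Lz,y)/P_L$. We keep the same symbols in this subsection. Now $\|W_i\|\le1$, $\|W_i\|_\row\le r_i$, $|\phi_i'|\le1$ and $\|\nabla\ell\|\le1$. Moreover $\phi_i'$ is $P_{i-1}$-Lipschitz and $\nabla\ell$ is $P_L$-Lipschitz. At an input $x$ with label $y$, define
\[
z_0=W_0x,\quad z_i=W_i\phi_i(z_{i-1}),\quad E_i=\diag\phi_i'(z_{i-1}),\quad g_L=\nabla\ell(z_L,y),\quad g_{i-1}=E_iW_i^\top g_i .
\]
All $g_i$ have norm at most $1$. The original loss of the substitute equals $P_L\ell(z_L,y)$, so the original objective has gradient $\nabla J(\delta)=\lambda(\alpha W_0^\top g_0(x+\delta,y)-\delta)$. It follows that $\|\delta^*_\w(x,y)\|\le\alpha$. Strong concavity also gives, for every $\delta$,
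\begin{equation}\label{eq:resid}
\|\delta^*_\w(x,y)-\delta\|\le\frac1\tau\bigl\|\alpha W_0^\top g_0(x+\delta,y)-\delta\bigr\| .
\end{equation}
This inequality plays the role of the perturbation bound in \cite[Lemma~4]{WF}.

If $\epsilon\ge\alpha$, take $\mathcal P=\{0\}$. Otherwise put
\[
\eta=\frac{\epsilon\,r_\cW}{7Q(\hat\rho)}<1,\qquad\eta_i=\frac{\eta\,r_i^{2/3}}{\sum_jr_j^{2/3}},\qquad\beta=\sqrt2(\hat\rho+\alpha).
\]
Then $\sum_i\eta_i=\eta$ and $\sum_ir_i^2/\eta_i^2=r_\cW^2/\eta^2$.

\paragraph{Step 2: Partitioning the substitutes.}
Let $W_0^\circ=W_0[I,\ W_0^\top]/\sqrt2$, and let $W_i^\circ=W_i$ for $i\ge1$. By \eqref{eq:norms}, $\|W_i^\circ\|\le1$ and $\|W_i^\circ\|_\row\le r_i$ for all $i$. Apply Lemma~\ref{lem:side} with parameters $(r_i,\eta_i)$: part (i) to $W_i^\circ$, giving $T_i$ and $U_i$, and part (ii) to $W_i$, giving $\Gamma_i$. As $\w$ varies, the tuple $(T_i,\Gamma_i)_{i\le L}$ takes at most $\exp(CHr_\cW^2/\eta^2)$ values. Fix one value, and consider the substitutes assigned to it.

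\paragraph{Step 3: Candidates and their fixed points.}
A \emph{candidate} is a tuple $(\widehat U_0,\dots,\widehat U_L,\widehat W_1,\dots,\widehat W_L)$ with $\|T_i\widehat U_i\|\le1$ and $\|\widehat W_i\|\le1$, where $\widehat U_i$ has the shape of $W_i^\circ$ and $\widehat W_i$ that of $W_i$. With the Frobenius inner product, the candidates form a product of closed convex sets containing $0$, of total dimension at most $2(L+1)D^2$.

Given a candidate, an index $t$, and a vector $p$ in the closed unit ball of the output space of $W_0$, define
\begin{gather*}
u_0=\sqrt2\,(x_t,\alpha p),\qquad\hat z_i=T_i\widehat U_iu_i,\qquad u_i=\phi_i(\hat z_{i-1})\quad(i\ge1),\\
\widehat E_i=\diag\phi_i'(\hat z_{i-1}),\qquad\hat g_L=\nabla\ell(\hat z_L,y_t),\qquad\hat g_{i-1}=\widehat E_i\widehat W_i^\top\hat g_i .
\end{gather*}
The map $p\mapsto\hat g_0$ is continuous and sends the unit ball into itself. By Brouwer's theorem it has a fixed point. For each candidate and each $t$, choose one fixed point $p_t$, once and for all, and evaluate the quantities above at it. We obtain arrays $p,u_i,\hat z_i,\widehat E_i,\hat g_i$ that depend on the candidate but not on $\w$. They satisfy
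\[
\hat g_0=p,\qquad\|u_i\|_n\le\beta,\qquad\|\hat g_{i,t}\|\le1 .
\]

\paragraph{Step 4: Selecting a small set of candidates.}
Attach to each candidate the quadratic forms
\[
q_i(\Delta)=\|T_i\Delta u_i\|_n^2\quad(0\le i\le L),\qquad q_i'(\Delta)=\|\Gamma_{i-1}^{1/2}\widehat E_i\Delta^\top\hat g_i\|_n^2\quad(1\le i\le L).
\]
A form $\Delta\mapsto\|A\Delta v\|^2$ has trace $\|A\|_F^2\|v\|^2$. Hence $\tr q_i\le r_i\beta^2$ and $\tr q_i'\le44r_{i-1}$.

For each substitute under consideration, $(U_0,\dots,U_L,W_1,\dots,W_L)$ is itself a candidate, with $\|U_i\|_F^2\le2r_i$ and $\|W_i\|_F^2\le r_i$. Lemma~\ref{lem:perc} therefore gives a set $\mathcal C$ of candidates such that, for each of these substitutes, some member satisfies
\begin{equation}\label{eq:tests}
q_i(U_i-\widehat U_i)\le\beta^2\eta_i^2,\qquad q_i'(W_i-\widehat W_i)\le\eta_{i-1}\eta_i\qquad\text{for all }i.
\end{equation}
Its size obeys
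\[
\log|\mathcal C|\le CH\Bigl(\sum_{i=0}^L\frac{2r_i^2}{\eta_i^2}+\sum_{i=1}^L\frac{44\,r_{i-1}r_i}{\eta_{i-1}\eta_i}\Bigr)\le46\,CH\,\frac{r_\cW^2}{\eta^2}.
\]
Let $\mathcal P$ consist of the arrays $p$ of all members of $\mathcal C$, over all values of the tuple in Step~2. Since $r_\cW/\eta=7Q(\hat\rho)/\epsilon$, it has the claimed size.

\paragraph{Step 5: The approximation error.}
Fix $\w$ and a candidate in $\mathcal C$ that satisfies \eqref{eq:tests}. Let $z_i,E_i,g_i$ be the arrays computed by the true network at the inputs $x_t+\alpha W_0^\top p_t$. Then $z_0=W_0^\circ u_0$. By Lemma~\ref{lem:side}(i) and \eqref{eq:tests},
\[
\|(W_i^\circ-T_i\widehat U_i)u_i\|_n\le\|W_i^\circ-T_iU_i\|\,\beta+\beta\eta_i\le2\beta\eta_i .
\]
For $i\ge1$ we have $z_i-\hat z_i=W_i(\phi_i(z_{i-1})-\phi_i(\hat z_{i-1}))+(W_i-T_i\widehat U_i)u_i$. Induction gives
\begin{equation}\label{eq:forward}
\|z_i-\hat z_i\|_n\le2\beta\eta\qquad(0\le i\le L).
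\end{equation}

For the backward pass, put $o_i=\widehat E_i(W_i-\widehat W_i)^\top\hat g_i$, so that $\|o_i\|_n\le2$. By Lemma~\ref{lem:side}(ii) and \eqref{eq:tests}, $\|W_{i-1}^\top o_i\|_n^2\le\eta_{i-1}\eta_i+36\eta_{i-1}^2$. Therefore
\begin{equation}\label{eq:backward}
\sum_{i=1}^L\|W_{i-1}^\top o_i\|_n\le7\eta .
\end{equation}
Let $\kappa_i=\|W_i^\top(g_i-\hat g_i)\|_n$. By \eqref{eq:forward}, $\kappa_L\le2\beta\eta P_L$. Next,
\[
g_{i-1}-\hat g_{i-1}=E_iW_i^\top(g_i-\hat g_i)+(E_i-\widehat E_i)W_i^\top\hat g_i+o_i ,
\]
and $\|E_{i,t}-\widehat E_{i,t}\|\le P_{i-1}\|z_{i-1,t}-\hat z_{i-1,t}\|$. Multiplying by $W_{i-1}^\top$, we obtain
\[
\kappa_{i-1}\le\kappa_i+2\beta\eta P_{i-1}+\|W_{i-1}^\top o_i\|_n .
\]
Summing and using \eqref{eq:backward} gives $\kappa_0\le2\beta\eta S_\cW+7\eta\le7\eta(1+S_\cW(\hat\rho+\alpha))$. Finally, apply \eqref{eq:resid} with $\delta=\alpha W_0^\top p_t$ and recall that $p=\hat g_0$:
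\[
\|\delta^*_\w-\alpha W_0^\top p\|_n\le\frac{\alpha\kappa_0}{\tau}\le\frac{7\eta\,Q(\hat\rho)}{r_\cW}=\epsilon .
\]
Undoing the normalization of $W_0$ proves (a).

For (b), apply (a) at radius $\epsilon/2$. For each $p\in\mathcal P$, apply Lemma~\ref{lem:BFT} at radius $\epsilon/2$ to the input array $\alpha p$ and the single layer $W_0^\top$, whose normalized row norm is at most $\bar r$. This adds at most $CH\alpha^2\bar r^2/\epsilon^2$ to the log-cardinality. \qed

\subsection{Proof of Theorem \ref{thm:free}}
By \eqref{eq:resid}, $\delta^*_\w(x,y)$ is continuous in $\w$. Also $\cF$ is separable under locally uniform convergence. So all suprema and infima below can be taken over countable sets, and they are measurable.

Extend the sample to $2n$ independent points. For $\sigma\in\{\pm1\}^n$, let $I_\sigma$ contain $t$ if $\sigma_t=1$ and $n+t$ otherwise. For an array $\delta=(\delta_t)_{t\le2n}$, define
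\[
\Phi_\sigma(\delta)=\inf_{f\in\cF}\frac1n\sum_{t\in I_\sigma}\ell\bigl(f(x_t+\delta_t),y_t\bigr),\qquad G_\sigma(\delta)=\Phi_\sigma(\delta)-\Phi_{-\sigma}(\delta).
\]
The expectation of an infimum is at most the infimum of the expectations. Hence, for each fixed $\w$, the population score of $\delta^*_\w$ is at least the expected empirical score on the second half of the sample. Jensen's inequality, together with the invariance of the sample's law under the swaps $t\leftrightarrow n+t$, now gives
\begin{equation}\label{eq:symm}
\E\sup_\w\gen(\delta^*_\w)\le\E\,\E_\sigma\sup_\w G_\sigma(\delta^*_\w),
\end{equation}
where $\sigma$ is uniform and independent of the sample.

Condition on the $2n$ points. For a fixed array $\delta$, the variable $G_\sigma(\delta)$ is odd in $\sigma$, so it has mean zero. Changing one sign changes it by at most $4c/n$, whatever $\cF$ is. The bounded differences inequality gives $\E_\sigma e^{sG_\sigma(\delta)}\le e^{2c^2s^2/n}$ for all real $s$. Thus the expected maximum over $N$ fixed arrays is at most $c\sqrt{8\log N/n}$.

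The sets $I_\sigma$ and $I_{-\sigma}$ partition the indices, and each $\ell(f(\cdot),y)$ is $\Lambda$-Lipschitz. Therefore
\[
|G_\sigma(\delta)-G_\sigma(\delta')|\le\frac\Lambda n\sum_{t=1}^{2n}\|\delta_t-\delta_t'\|\le2\Lambda\|\delta-\delta'\|_{2n}.
\]
Apply Proposition~\ref{prop:cover}(b) to the $2n$ points. The resulting cover does not depend on $\sigma$. Since $Q$ is affine and increasing, and $\E\|x\|_{2n}\le\rho$, inequality \eqref{eq:symm} yields
\[
\E\sup_\w\gen(\delta^*_\w)\le2\Lambda\epsilon+\frac{Cc\,(Q(\rho)+\alpha\bar r)}{\epsilon}\sqrt{\frac Hn}\qquad\text{for every }\epsilon>0 .
\]
Optimizing $\epsilon$ gives the second term of the theorem. Replacing one sample point changes $\sup_\w\gen(\delta^*_\w)$ by at most $2c/n$, so McDiarmid's inequality gives the first term. \qed

\subsection{Proof of Theorem \ref{thm:fast}}
Let $\mathcal G$ be the class of functions $(x,y)\mapsto\ell(f_{\mathbf v}(x+\delta^*_\w(x,y)),y)$ with $\mathbf v\in\cV$ and $\w\in\cW$. Fix the sample and put $A(\hat\rho)=(\hat\rho+\alpha)R_\cV+\Lambda Q(\hat\rho)$.

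Take $\mathcal P$ from Proposition~\ref{prop:cover}(a) at radius $\epsilon/(2\Lambda)$. Each array $f_{\mathbf v}(x+\delta^*_\w)$ is within $\epsilon/2$ of $f_{\mathbf v}(x+\frac\alpha{a_0}W_0^\top p)$ for some $p\in\mathcal P$. The latter is the output, on the input array $(x,\alpha p)$, of the target network with its first matrix replaced by $V_0[I,\ W_0^\top/a_0]$.

By \eqref{eq:norms}, this matrix has operator norm at most $\sqrt2s_0$ and row norm at most $\sqrt2b_0$. It has at most $2D$ columns. For fixed $p$, Lemma~\ref{lem:BFT} therefore covers these outputs, for all $\mathbf v$ and $\w$ together, at radius $\epsilon/2$ with log-cardinality at most $CH(\hat\rho+\alpha)^2R_\cV^2/\epsilon^2$. Since $\ell$ is $1$-Lipschitz, the covering numbers of $\mathcal G$ on the sample satisfy
\[
\log N(\epsilon)\le CH\,A(\hat\rho)^2/\epsilon^2 .
\]
Dudley's entropy integral bounds the empirical Rademacher complexity of $\mathcal G$ by
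\[
\frac{Cc}{\sqrt n}+\frac C{\sqrt n}\int_{c/\sqrt n}^c\sqrt{\log N(\epsilon)}\,d\epsilon\le\frac{C'\bigl(c+A(\hat\rho)\sqrt H\log n\bigr)}{\sqrt n},
\]
with $C'$ an absolute constant. Moreover $\E A(\hat\rho)\le A(\rho)$. Symmetrization and McDiarmid's inequality, applied to $\mathcal G$ and to $-\mathcal G$, show that $\sup_{g\in\mathcal G}|\frac1n\sum_tg(x_t,y_t)-\E g|$ obeys the stated bound with probability at least $1-\omega$. This supremum is at least $|\gen(\delta^*_\w)|$ for every $\w$. \qed

\subsection{Proof of Theorem \ref{thm:lowfree}}
Both lower bounds use the following standard estimate.

\begin{lemma}\label{lem:cells}
Let $(I_t,s_t)_{t\le n}$ be independent and uniform on $\{1,\dots,N\}\times\{\pm1\}$, and put $Z_i=\frac1n\sum_ts_t\mathbf 1\{I_t=i\}$. Then $\E\sum_iZ_i^2=1/n$ and $\E\sum_i|Z_i|\ge\frac12\min\{1,\sqrt{N/n}\}$.
\end{lemma}

\begin{proof}
With $\nu=n/N$, we have $\E(nZ_i)^2=\nu$ and $\E(nZ_i)^4\le\nu+3\nu^2$. H\"older's inequality gives $\E|nZ_i|\ge\nu^{3/2}(\nu+3\nu^2)^{-1/2}$. Hence $\E\sum_i|Z_i|\ge(1+3\nu)^{-1/2}$, which implies the claim.
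\end{proof}

Let $m$ be the power of two in $(\bar r\sqrt n/8,\ \bar r\sqrt n/4]$, so that $1\le m\le n/16$. Inputs are $x=(x',x'')\in\R^m\times\R^m$. Let $X=(e_I,0)$, with $I$ uniform on $\{1,\dots,m\}$, and let $Y$ be an independent uniform sign. The loss is $\ell(z,y)=\Psi(-yz)$, where
\[
\Psi(s)=\int_0^s\max\{0,\min\{1,2-|u|\}\}\,du .
\]
It satisfies Assumption~\ref{as:loss} with $c=3/2$, and it equals $-yz$ for $|z|\le1$.

The substitutes are $h_\mu(x)=4\langle\mu,x''\rangle/\sqrt n$ for $\mu\in\{\pm1\}^m$. The weight vector has Euclidean norm $4\sqrt{m/n}\le1$ and $\ell_1$-norm $4m/\sqrt n\le\bar r$. So \eqref{eq:cond} holds with $\lambda=2$ and $\tau=1/2$. At a data point, the perturbation $(0,-2y\mu/\sqrt n)$ gives $|h_\mu|=8m/n\le1$ and makes $\nabla J$ vanish. It is therefore the $\lambda$-optimal attack.

Let $O$ be an $m\times m$ orthogonal matrix with entries $\pm m^{-1/2}$. For $v\in\{\pm1\}^m$, let $\Pi_v^\pm$ be the diagonal projections onto the coordinates where $v_i=\pm1$. The targets are
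\[
f_v(x)=\frac1{2\sqrt m}\Bigl(\|O\Pi_v^+x'\|_1-\|O\Pi_v^-x'\|_1-\langle v,x''\rangle\Bigr).
\]
The map $Ax=(O\Pi_v^+x',\,O\Pi_v^-x',\,\langle v,x''\rangle/\sqrt m)$ has norm $1$. Since $|s|=s_++(-s)_+$ and $s=s_+-(-s)_+$, the function $f_v$ is a ReLU network with first layer $x\mapsto(Ax,-Ax)$, of norm $\sqrt2$. Its output vector has $4m$ entries of modulus $1/(2\sqrt m)$ and two of modulus $1/2$, hence norm $\sqrt{3/2}$.

On the attacked version of $((e_i,0),y)$, the target outputs $v_i/2+y\langle v,\mu\rangle/\sqrt{mn}$, which has modulus at most $3/4$. Put $b=2/\sqrt{mn}$ and $Z_i=\frac1n\sum_ty_t\mathbf 1\{I_t=i\}$. The empirical loss of $f_v$ is $-\frac12\sum_iv_i(Z_i+b\mu_i)$, and its population loss is $-\frac b2\langle v,\mu\rangle$. Minimizing each over $v$ gives
\[
\gen(\delta^*_\mu)=\frac12\sum_{i=1}^m\bigl(b-|Z_i+b\mu_i|\bigr).
\]
Choose $\mu_i=-\sign Z_i$. For $z\ge0$ we have $b-|b-z|=\min\{z,2b-z\}\ge z-z^2/(2b)$. By Lemma~\ref{lem:cells},
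\[
\E\sup_\mu\gen(\delta^*_\mu)\ge\frac12\Bigl(\frac12\sqrt{\frac mn}-\frac1{2bn}\Bigr)=\frac18\sqrt{\frac mn}\ge\frac{\sqrt{\bar r}}{23\,n^{1/4}} .
\]
This proves the theorem. \qed

\medskip
If we instead take $m\ge n$ and the zero substitute, the same targets give $\E\,\gen(0)=-\frac12\E\sum_i|Z_i|\le-\frac14$. So Theorem~\ref{thm:free} cannot hold for $|\gen|$.

\subsection{Proof of Theorem \ref{thm:lowfast}}
We may assume that $r=1$ or $r\ge128$. For intermediate values the instance with $r=1$ suffices, after enlarging $C$.

\paragraph{A code.}
We need an integer $k\ge r/64$ and orthonormal bases $\mathcal B_\mu$ of $\R^r$, indexed by $\mu\in\{\pm1\}^k$, whose $r2^k$ vectors are at mutual distance at least $1$. For $r=1$, take $k=1$ and $\mathcal B_\mu=\{\mu\}$. For $r\ge128$, take $k=\lfloor r/32\rfloor$ and independent uniformly random bases. By the spherical cap bound, two vectors from different bases have inner product above $1/2$ with probability at most $e^{-r/8}$. Since $r^24^ke^{-r/8}<1$, a suitable choice exists.

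\paragraph{The instance.}
Let $\Theta(s)=\int_0^s\max\{0,\min\{u,1-u\}\}\,du$ for $s\ge0$. It equals $s^2/2$ on $[0,1/2]$ and $1/4$ on $[1,\infty)$. The gradient of $z\mapsto\Theta(\|z\|)$ has norm at most $1/2$. It is $1$-Lipschitz, because $\Theta'$ is $1$-Lipschitz and $0\le\Theta'(s)/s\le1$. For outputs $(z,z')\in\R^r\times\R^r$ and labels $(j,s)\in\{1,\dots,k\}\times\{\pm1\}$, define
\[
\ell\bigl((z,z'),(j,s)\bigr)=\Theta(\|z\|)+\frac s4\sum_\mu\sum_{v\in\mathcal B_\mu}\mu_j\Bigl(\frac14-\Theta\bigl(2\|z'-v\|\bigr)\Bigr).
\]
The summands are supported in balls of radius $1/2$ with disjoint interiors. So the second term has modulus at most $1/16$, and its gradient is $1$-Lipschitz with norm at most $1/4$. The two terms depend on different variables, so Assumption~\ref{as:loss} holds with $c=1$.

Let $m=r\lceil\tau^{-2}\rceil$, with inputs $x=(x',x'')\in\R^r\times\R^m$. Let $X=(0,e_I)$, with $I$ uniform on $\{1,\dots,m\}$, and let the label be uniform and independent of $I$. The target is $f(x)=(0,8x')$, so $\Lambda=8$ and $R_\cV=8r$. The substitutes are $h_W(x)=(aWx,0)$, where $W\in\R^{r\times(r+m)}$ and $WW^\top=I$. Then $a_0=a$ and $r_0=r$, and \eqref{eq:cond} holds with equality.

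The attack does not depend on the label, and the loss of the target is odd in $s$. Hence the population score of every attack is zero.

\paragraph{Fitting the sample.}
Write the sample labels as $(j_t,s_t)$, and put
\[
Z_{ij}=\frac1n\sum_ts_t\mathbf 1\{I_t=i,\ j_t=j\},\qquad\mu^{(i)}=(\sign Z_{ij})_{j\le k}.
\]
Given the sample, draw $v_i$ uniformly from $\mathcal B_{\mu^{(i)}}$, independently for $i\le m$. The vectors $\sqrt{r/m}\,v_i$ satisfy Lemma~\ref{lem:MSS} with $\theta=r/m$. So there is a choice with $\|[v_1,\dots,v_m]\|\le1+\sqrt{m/r}\le2/\tau$. Put
\[
M=\frac{\tau}{8(1-\tau)}[v_1,\dots,v_m],\qquad\text{so that }\|M\|\le\frac12 .
\]
We can write its singular value decomposition as $M=O_1\diag(\sin\theta_l\cos\theta_l)O_2^\top$ with $\theta_l\in[0,\pi/4]$, where $O_1\in\R^{r\times r}$ and $O_2\in\R^{m\times r}$ have orthonormal columns. Set
\[
W=[W',\,W''],\qquad W'=\diag(\cos\theta_l)O_1^\top,\qquad W''=\diag(\sin\theta_l)O_2^\top .
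\]
Then $WW^\top=I$ and $W'^\top W''=M$. Also $\|W''e_i\|\le\sqrt2\|Me_i\|\le\tau/2$.

For $x=(0,e_i)$, let $\delta=\frac{1-\tau}\tau W^\top Wx$. Then $aW(x+\delta)=aWx/\tau$ has norm at most $1/2$, so it lies in the region where $\Theta$ is quadratic. Consequently
\[
\nabla J(\delta)=\frac{a^2}\tau W^\top Wx-\lambda\delta=0,
\]
and $\delta$ is the $\lambda$-optimal attack. The first block of $x+\delta$ is $\frac{1-\tau}\tau Me_i=v_i/8$. The target therefore outputs $(0,v_i)$, and its loss on the label $(j,s)$ is $s\mu^{(i)}_j/16$. Thus $\gen(\delta^*_W)=\frac1{16}\sum_{i,j}|Z_{ij}|$.

Lemma~\ref{lem:cells} with $N=mk\ge r^2/(64\tau^2)$ gives
\[
\E\sup_W\gen(\delta^*_W)\ge\frac1{32}\min\Bigl\{1,\frac r{8\tau\sqrt n}\Bigr\},
\]
which proves the theorem. \qed

\end{document}
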